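# Almost uniform sampling of graphs with a given shell sequence in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shell sequence of a graph lists the highest core containing each vertex. Karwa, Pelsmajer, Petrović, Stasi and Wilburne gave an algorithm that produces every graph with a prescribed shell sequence, up to isomorphism, with positive but unknown probability. We give an algorithm that produces every such labelled graph with probability within a factor $e^{\pm\varepsilon}$ of uniform, in time polynomial in $1/\varepsilon$ and the number of vertices. It applies to all shell sequences, with no bound on the degeneracy. We also approximate the number of these graphs in polynomial time. As a consequence, the exponential random graph model based on the shell distribution can be sampled, and its partition function approximated, in polynomial time at all parameter values.

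## 1 Introduction

A feature of an observed network is usually judged by comparison with random graphs that share some of its structure. When that structure is the degree sequence, such graphs can be generated efficiently; a recent preprint proves polynomial mixing of the switch chain for every degree sequence (OpenAI, 2026). The core decomposition of Seidman (1983) is harder to prescribe. A degree depends only on the edges at one vertex, whereas a single edge can change the shell index of every vertex.

Baur et al. (2007) constructed graphs with a given core structure. Karwa et al. (2017) made the shell distribution the sufficient statistic of an exponential random graph model (ERGM). Conditional tests for that model require uniform samples from a *fiber*, the set of graphs with given shells. Their theorem states that a direct sampler reaches every graph of the fiber, up to isomorphism, with positive probability. It does not control the output distribution.

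Van Koevering, Benson and Kleinberg (2021) found a Markov chain on the fiber that converges to the uniform distribution, and left its rate of convergence open. Thibault, Hébert-Dufresne and Allard (2024) studied chains that also fix the degrees and the onion decomposition, and assessed their mixing numerically. Bauer, Krug and Wagner (2010) counted and sampled $k$-degenerate graphs with a prescribed elimination order. To our knowledge, no polynomial-time algorithm was known for almost uniform sampling or approximate counting of general fibers.

This paper gives both (Theorem 16). It is organized as follows.

1. Section 2 reduces the problem to a single shell, and Section 3 cuts that shell into pieces that are usually short.
2. Sections 4 and 5 count and sample the short pieces. The method depends on whether the number of remaining vertices is close to $2k$, where $k$ is the shell index. This size is critical because below it a vertex has more ways to choose $k-1$ neighbours than $k$.
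3. Section 6 treats the part of the shell that cannot be cut.
4. Section 7 combines these samplers with local moves into a rapidly mixing Markov chain, and Section 8 applies the result to the ERGM.

Several of our tools have earlier sources. The cut is analogous to the recurrence of Kreweras (1980) for parking functions. Our tail bounds use switchings, as in McKay (1981), and the way we turn them into a mixing bound resembles the Lyapunov method of Bakry et al. (2008). Condition 10 is similar to the local rules for the onion decomposition of Hébert-Dufresne, Grochow and Allard (2016). Lemma 12 extends the sampling of $b$-matchings by Chen et al. (2025), using a Bochner identity of the kind introduced by Boudou et al. (2006); see also Göbel et al. (2026).

## 2 Technical preliminaries: shells, peeling and tractable weights

Graphs are simple, and their vertices carry totally ordered labels. The *$k$-core* is the largest subgraph of minimum degree at least $k$. The *shell index* of a vertex is the largest $k$ for which it lies in the $k$-core. For $s=(s_1,\dots,s_n)$, the fiber $\mathcal F(s)$ consists of the graphs on $\{1,\dots,n\}$ in which vertex $i$ has shell index $s_i$.

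**Definition 1.** Fix $k$ and disjoint sets $A,B$. A *graph on $(A,B)$* is a graph on $A\cup B$ with no edge inside $B$. A vertex of $A$ is *removable* if its current degree $d$ is at most $k$, and its *deficit* is then $k-d$. Vertices of $B$ are never removable. *Peeling* deletes removable vertices one at a time until none is left. The undeleted part of $A$ is the *residue*.

Let $\mathcal M(A,B)$ be the set of graphs on $(A,B)$ in which all vertices of $A$ have degree at least $k$. Those of degree exactly $k$ are *tight*. Let $\Omega(A,B)=\Omega_k(A,B)$ consist of the graphs in $\mathcal M(A,B)$ with empty residue.

The residue is the largest $K\subseteq A$ all of whose vertices have more than $k$ neighbours in $K\cup B$. It is therefore independent of the peeling order, and it can only shrink when edges or vertices are deleted.

**Lemma 2.** *Let $V_k=\{i:s_i=k\}$. Sorting the edges $ij$ by $\min(s_i,s_j)$ is a bijection from $\mathcal F(s)$ to $\prod_k\Omega_k(V_k,V_{>k})$.*

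*Proof.* For a graph in $\mathcal F(s)$, the $k$-core has vertex set $V_{\ge k}$, and repeatedly deleting its vertices of degree at most $k$ deletes exactly $V_k$. So the $k$th part lies in $\Omega_k(V_k,V_{>k})$.

Conversely, take one part for each $k$. In their union, $V_{\ge k}$ induces minimum degree at least $k$. Peeling the parts $0,\dots,k$ in turn shows that $V_{\le k}$ misses the $(k+1)$-core. ∎

Until Theorem 16 we consider a single shell and write $a=|A|$, $b=|B|$, $n=a+b$. We assume $a,k\ge1$ and $n>k$, since the other cases are trivial. One member of $\Omega(A,B)$ is then easy to find: start with all permitted edges and, while the residue $K$ is nonempty, delete an edge inside $K\cup B$.

**Definition 3.** A nonnegative weight $\omega$ on a finite set, with total $Z$, is *tractable* if both of the following can be done in time polynomial in $n$ and $1/\varepsilon$:

- estimate $Z$ within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$;
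- if $Z>0$, output each $z$ with probability within a factor $e^{\pm\varepsilon}$ of $\omega(z)/Z$, and otherwise report failure.

The algorithms must be uniform in all parameters. A set is tractable if its counting measure is.

All nonzero probabilities below are at least $2^{-\mathrm{poly}(n)}$. Taking medians makes the chance of a bad estimate negligible even on this scale. We therefore ignore bad estimates, as well as the rounding caused by using fair bits. We use two standard rules (cf. Jerrum, Valiant and Vazirani, 1986).

**Lemma 4.**

*(a) A weight built from tractable weights by a polynomial-size recurrence of disjoint unions and products is tractable, provided each fully expanded term has polynomially many factors.*

*(b) Let $\omega$ be tractable and computable in polynomial time. Attach to each $z$ a tractable weight with total $t(z)$. Suppose that $t\le L\omega$ and $\sum t\ge L^{-1}\sum\omega$, for a known $L=n^{O(1)}$. Then the disjoint union of the attached weights is tractable.*

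*Proof.* For (a), estimate the inputs with accuracy $\varepsilon/\mathrm{poly}(n)$, evaluate the recurrence, and sample by tracing it backwards. For (b), draw $z$ from $\omega$, estimate $t(z)$, accept with probability $t(z)/(2L\omega(z))$, and draw from the attached weight. A trial succeeds with probability at least $1/(4L^2)$, and the frequency of success estimates the total. ∎

## 3 Cutting a shell into short pieces

Let $G\in\Omega(A,B)$. Its *pivot* $v$ is its largest tight vertex. Let $S$ be the set deleted by peeling when $v$ is spared, and put $A'=A\setminus(S\cup\{v\})$. The *cut* of $G$ consists of the *piece* $H$, formed by the edges meeting $S$, the remaining edges at $v$, and the *remainder* $G'=G[A'\cup B]$.

**Lemma 5.** *The graphs with given $v$ and $S$ correspond bijectively to the following choices:*

- *$H\in\Omega(S,(A\cup B)\setminus S)$, all of whose tight vertices are smaller than $v$;*
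- *$G'\in\Omega(A',B)$;*
- *a set of $k-\deg_H(v)$ neighbours of $v$ in $A'\cup B$ that contains every tight vertex of $G'$.*

*The tight vertices of $G$ are $v$ and those of $H$.*

*Proof.* Every vertex of $A'$ has degree at least $k+1$ in $G-S$. Equivalently, it has degree at least $k$ in $G'$ and is adjacent to $v$ if equality holds. The other listed properties are immediate. Conversely, in the union of any such choices, peeling with $v$ spared deletes exactly $S$. After that, $v$ and then $A'$ can be deleted. ∎

For $W\subseteq A$, let $\Omega^W$ be the set of graphs in $\Omega(A,B)$ whose tight vertices all lie in $W$. When everything else is fixed, the remainder ranges over a set of this form.

We need tail bounds that hold inside arbitrary sets of graphs. Call two graphs *close* if they differ in at most two vertex pairs. For a class $\mathcal C$ and $\mathcal A\subseteq\mathcal C$, let $\partial\mathcal A$ be the set of graphs in $\mathcal A$ that are close to a graph in $\mathcal C\setminus\mathcal A$. A *marked graph* is a graph of $\mathcal C$, possibly with extra data.

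**Lemma 6.** *Give each of a finite set of marked graphs a level in $\{0,1,\dots\}$ and a mass, with total mass at most $1$ over each graph. Suppose every marked graph of positive level can distribute its mass among close marked graphs, losing at most one level, so that none receives more than $\theta\le1$ times its own mass. Then the mass over $\mathcal A$ at levels $\ge j$ is at most $\theta^j|\mathcal A|+j|\partial\mathcal A|$.*

*Proof.* Call this mass $M_j$. At most $|\partial\mathcal A|$ of it is sent outside $\mathcal A$, so $M_j\le\theta M_{j-1}+|\partial\mathcal A|$. Also $M_0\le|\mathcal A|$. ∎

For $n>2k$, put
$$y=y(n)=1-\frac{2k}{n},\qquad \ell=\Big\lceil\frac{10\ln n}{y}\Big\rceil,\qquad \sigma=\sigma(n)=\Big\lceil\frac{16n\ell}{k}\Big\rceil\le\frac{187\,n\ln n}{ky}.$$
A cut is *long* if $|S|\ge\sigma$. The hypothesis
$$ky^2\ge400\ln n\tag{1}$$
implies $\sigma\le(n-2k)/2$.

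**Lemma 7.** *Assume (1), and let $\mathcal A\subseteq\mathcal C=\Omega^W$. At most $n^{-5}|\mathcal A|+n^{O(1)}|\partial\mathcal A|$ graphs in $\mathcal A$ have a long cut.*

*Proof.* For $v\in A$, the *$v$-process* repeatedly deletes the smallest removable vertex other than $v$.

*Large deficits.* Fix $v,r\in A$ and $0\le i\le\sigma$. Give mass $1$ to each graph whose $v$-process lasts at least $i$ steps and leaves $r$ present and removable after step $i$. Its level is the deficit of $r$ at that time.

If the level is positive, join $r$ to a non-neighbour that is still present. There are at least $n-i-k\ge n/2$ choices. The first $i$ steps are unchanged, since we only raise the degrees of vertices that survive them. After these steps $r$ can be deleted, leaving a subgraph of the old graph. Thus the new graph is in $\Omega^W$.

Each image arises at most $k$ times, so Lemma 6 applies with $\theta=2k/n=1-y$. Summing over $v,r,i$, at most
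$$n^3(1-y)^\ell|\mathcal A|+n^3\ell|\partial\mathcal A|$$
graphs in $\mathcal A$ show a deficit of at least $\ell$ within $\sigma$ steps of some $v$-process.

*The remaining graphs.* Suppose the $v$-process lasts at least $\sigma$ steps, and let $x$ count the neighbours of $v$ deleted in these steps. An edge $ur$ that disappears with $u$ during these steps is *free* if $r\ne v$ and $r$ is not removable immediately afterwards.

Consider a graph with pivot $v$ and a long cut that was not counted above. Then $x<\ell$. Each of the $\sigma$ deletions removes at least $k-\ell$ edges, and each vertex is the surviving end of at most $\ell$ edges that are not free. So there are at least $k\sigma-2n\ell\ge k\sigma/2$ free edges.

Now fix $v$. Give mass $1$ and level $2\ell-x$ to every graph whose $v$-process lasts at least $\sigma$ steps, with $x\le2\ell$ and at least $k\sigma/2-x$ free edges. At a positive level, replace a free edge $ur$ by $uv$, where $u$ is not yet adjacent to $v$. There are at least $k\sigma/2-(k+1)x\ge k\sigma/4$ choices.

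The vertex $r$ stays non-removable until after $u$ is deleted, and all degrees from then on are unchanged. Hence the $v$-process is unchanged and the graph remains in $\Omega^W$. Exactly one free edge is lost, and $x$ increases by one. Each image arises at most $2\ell n\le k\sigma/8$ times, so Lemma 6 applies with $\theta=1/2$.

The remaining graphs therefore number at most $n2^{-\ell}|\mathcal A|+n\ell|\partial\mathcal A|$. Finally, $n^3(1-y)^\ell+n2^{-\ell}\le n^{-5}$. ∎

## 4 Pieces far from the critical size

*Random peeling* deletes a uniformly chosen removable vertex at each step. For $G\in\Omega(A,B)$, let $\gamma_0(G)$ be the probability that, whenever at least $10k$ vertices are present, the sum of the deficits is at most
$$4ka/n+20\ln n.\tag{2}$$

**Proposition 8.** *The weight $\gamma_0$ can be summed and sampled in time $2^{O(ka/n)}n^{O(1)}$. This remains true if the number of tight vertices and the degree of one given vertex of $B$ are prescribed.*

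*Proof.* Suppose $N$ vertices are present, including $B$. Specify $q_d$ vertices of deficit $d$ for each $d$, write $|q|=\sum_d q_d$, and require the other present vertices of $A$ to have degree above $k$. Let $F(N,q)$ count these graphs, each weighted by the probability that random peeling deletes the rest of $A$ while respecting (2).

We have $F(b,0)=1$ and $F(N,0)=0$ for $N>b$. Also $F=0$ if a deficit exceeds $k$, or if $N\ge10k$ and the bound (2) is exceeded. Otherwise
$$F(N,q)=\sum_d\frac{q_d}{|q|}\sum_{c,\;i=(i_l)}\ \prod_l\binom{q_l-\mathbf 1_{l=d}}{i_l}\binom{N-b-|q|}{c}\binom{N-|q|-c}{k-d-|i|-c}F(N-1,q'),$$
where $q'_l=q_l-\mathbf 1_{l=d}-i_l+i_{l-1}$, with $c$ in place of $i_{-1}$.

Indeed, the deleted vertex has deficit $d$, and it has $i_l$ neighbours of deficit $l$. It must be adjacent to the $c$ vertices that become removable. Its other neighbours are arbitrary among the vertices that stay non-removable.

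The total weight with $c$ tight vertices is $\binom ac F(n,(c,0,\dots))$. To record the degree of a vertex of $B$, split the last binomial coefficient according to whether that vertex is chosen.

For $N\ge10k$, the positive deficits partition an integer bounded by (2), which gives $2^{O(ka/n)}n^{O(1)}$ states. If $N<10k$ occurs, then $b<10k$ and $\min(a,k)=O(ka/n)$. There are then at most $\min(a,10k)$ removable vertices, with deficits at most $\min(a,k)$, so the same bound holds. Since $q,d,q'$ determine $c$ and $i$, the running time follows. ∎

**Lemma 9.** *Let $\mathcal C$ be $\Omega^W$, or its subset in which one given vertex of $B$ has a given neighbourhood. For $\mathcal A\subseteq\mathcal C$,*
$$\sum_{G\in\mathcal A}(1-\gamma_0(G))\le n^{-5}|\mathcal A|+n^{O(1)}|\partial\mathcal A|.$$

*Proof.* Fix $i$ with $N=n-i\ge10k$. Mark a graph with the first $i$ steps of random peeling, and take their probability as the mass. Let $D$ be the total deficit after these steps, and put $D_0=4ka/n$. The level is $\max(0,\lceil(D-D_0)/2\rceil)$.

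At a positive level, choose a removable vertex with probability proportional to its deficit. Join it to a uniformly chosen present non-neighbour other than the given vertex of $B$. There are at least $N-k-1\ge0.8N$ choices.

As in Lemma 7, the marked steps remain valid and the graph remains in $\mathcal C$. The mass cannot decrease, because the earlier sets of removable vertices can only shrink. The new total deficit $D'$ is $D-1$ or $D-2$.

To undo the move, one chooses a removable vertex and one of its at most $k$ present edges. The old deficit of that vertex exceeds its new one by $1$, and $D\ge\max(D',D_0)$. So the ratio of received mass to own mass is at most
$$\frac{k(D'+a-i)}{0.8N\max(D',D_0)}\le\frac18+\frac5{16}<\frac12,$$
where we used $(a-i)/N\le a/n$. Apply Lemma 6 with $j=\lceil10\ln n\rceil$ and sum over $i$. ∎

## 5 Pieces near the critical size

Let $\beta>0$ be a small absolute constant, let $1\le m\le a$, and put
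$$\delta=\frac{|n-2k|+m+\sqrt k}{k}.$$
In this section we assume
$$|n-2k|\le\beta k,\qquad m\delta\le C_0\ln k,\tag{3}$$
where $C_0$ is any constant and $k$ is large in terms of $C_0$ and $\beta$. Then $m=O(\sqrt{k\ln k})$, $\delta\le2\beta$ and $1/\delta\le\sqrt k$. The constants in terms $O(\delta)$ are absolute, so the choice of $\beta$ makes these terms as small as needed. Other implied constants may depend on $C_0$.

Let $\mathcal R(m,c)$ be the set of graphs in $\mathcal M(A,B)$ from which peeling deletes at least $m$ vertices, and for which $\min(m,\text{number of tight vertices})=c$. We will show that it is tractable.

### 5.1 The first $m$ deletions

The *entry time* of a vertex is the number of deletions after which it first becomes removable. Peel in order of entry time, breaking ties by smallest label. Rename the first $m$ vertices $1,\dots,m$, and let their entry times be $\tau_1\le\dots\le\tau_m=T$, so that $0\le\tau_j<j$.

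Write $J=\{1,\dots,m\}$, and let $U$ be the set of the other $M=n-m$ vertices. Let $U_1$ consist of the vertices of $U\cap A$ whose label is smaller than the original label of $m$.

**Condition 10.**

(i) Each $j\in J$ has exactly $k$ neighbours outside $\{1,\dots,\tau_j\}$, and is adjacent to $\tau_j$ if $\tau_j>0$.

(ii) Each vertex of $U_1$ has at least $k+1$ neighbours outside $\{1,\dots,T\}$. Every other vertex of $U\cap A$ has at least $k+1$ neighbours outside $\{1,\dots,T-1\}$ if $T>0$, and at least $k$ neighbours if $T=0$.

The condition is necessary, because degrees start at $k$ or more and fall by at most one per step. Conversely, suppose it holds and labels increase within each class of equal $\tau_j$. Then the graph is in $\mathcal M(A,B)$, and induction on $j$ shows that $j$ is deleted at step $j$ and has entry time $\tau_j$.

Put $c_i=|\{j:\tau_j=i\}|$ and $u=|U_1|$. Membership in $\mathcal R(m,c)$ means $c_0=c$. The number of ways to assign labels to $J$ is
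$$\Lambda(\tau)=\frac{a!}{(a-m+c_T)!\prod_{i<T}c_i!}\binom{u+c_T-1}{u}.$$
There are polynomially many pairs $(T,u)$, so we fix one.

A *completion* is a choice of the edges meeting $U$ that satisfies (ii). Its *$j$th row* is the set of neighbours of $j$ in $U$. Write the number of completions with row sizes $w=(w_1,\dots,w_m)$ as
$$Y(w)=\rho(w)\prod_j\binom M{w_j}.$$
Thus $\rho(w)$ is the average, over uniformly chosen rows, of the number of valid choices inside $U$. Put $\Sigma(w)=\sum_{j>T}w_j$, and call $\{k-m,\dots,k\}^m$ the *box*. A vertex is *critical* if its inequality in (ii) is an equality.

**Lemma 11.**

*(a) In a uniform completion with any given rows, each vertex is critical with probability $O(\delta)$.*

*(b) If $w_j\ge1$, then $\rho(w-e_j)/\rho(w)=1-O(\delta)$.*

*(c) For $w,w'$ in the box,*
$$\Big|\ln\frac{\rho(w)}{\rho(w')}\Big|=O\Big(m\delta+\delta|\Sigma(w)-\Sigma(w')|+\frac{m\delta}{k}\|w-w'\|_1\Big).$$

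*Proof.* (a) Condition on everything except the pairs inside $U$ at a vertex $v$. Some of these are forced to be edges by their other ends. The other $d<n$ pairs are uniform subject to containing at most $D$ non-edges, for some $D\ge M-k-2$.

So $v$ is critical with probability $\binom dD/\sum_{i\le D}\binom di$, which is zero if $d<D$. Otherwise, for $D-1/\delta<i\le D$ we have $i\ge k-2k\delta$, and hence $\binom d{i-1}\ge(1-5\delta)\binom di$. The probability is therefore $O(\delta)$.

(b) Let $P_j$ count the critical neighbours of $j$ whose inequality involves $j$. Deleting a random element from a uniform row gives a uniform smaller row. Hence
$$\rho(w-e_j)/\rho(w)=1-\mathbb E P_j/w_j,$$
with expectation over completions of row sizes $w$. Now use (a).

(c) Let $w$ be in the box and $i,j>T$. Let $\Delta$ be the symmetric difference of rows $i$ and $j$. Given everything except the division of $\Delta$ between these rows, the division is uniform and does not affect which vertices are critical. So $\mathbb E(P_i-P_j)$ equals $w_i-w_j$ times the expected fraction of critical vertices in $\Delta$, taken to be $0$ if $\Delta$ is empty. By (a), this is $O(m\delta)$. It follows that
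$$\ln\frac{\rho(w-e_i)}{\rho(w-e_j)}=O(m\delta/k).$$

Pass from $w$ to $w'$ within the box, using at most $\|w-w'\|_1$ such exchanges, $|\Sigma(w)-\Sigma(w')|$ unit steps in coordinates above $T$, and at most $m$ unit steps in coordinate $T$. The coordinates below $T$ do not affect $\rho$. ∎

### 5.2 Sampling completions

**Lemma 12.** *For $w$ in the box, the set of completions with row sizes $w$ is tractable. The set $\mathcal M(A,B)$ is tractable even without assumption (3).*

*Proof.* Describe a completion by its set $I$ of non-edges among the permitted pairs, and allow row $j$ to have any size at least $w_j$. Each constraint now bounds from above the number of elements of $I$ in a set of pairs at one vertex. The feasible sets form a down-closed family. Each pair lies in at most two constraints, and two pairs share at most one.

Give activity $\alpha_e=1-n^{-2}$ to the *inner* pairs, those inside $U$. Give activity $\alpha$, chosen below, to the pairs between $J$ and $U$. Let $\mu(I)\propto\prod_{e\in I}\alpha_e$ on feasible sets. Consider the reversible generator $\mathcal L$ that deletes each element at rate $1$ and adds each addable $e$ at rate $\alpha_e$.

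*A Bochner identity.* For a function $\phi$, write $\phi_e(I)=\phi(I+e)-\phi(I)$ and $\phi_{ef}(I)=\phi_e(I+f)-\phi_e(I)$. Summing over feasible additions of distinct elements, put
$$\mathcal E_e=\sum_I\mu(I+e)\phi_e(I)^2,\qquad \mathcal H_e=\sum_{I,f}\mu(I+e+f)\phi_{ef}(I)^2.$$
The Dirichlet form is $\sum_e\mathcal E_e$. Say that two elements addable to $I$ *conflict* if they are equal or cannot both be added. Then
$$\|\mathcal L\phi\|_\mu^2=\sum_e(\mathcal E_e+\mathcal H_e)+\sum_I\mu(I)\sum_{e,f\text{ conflict}}\alpha_e\alpha_f\phi_e(I)\phi_f(I).$$
To see this, expand the square. The squared deletion terms give $\sum_e\mathcal E_e$, and the conflicting additions give the last sum. All other terms group, for each $I$ and ordered non-conflicting pair $e,f$, into $\mu(I+e+f)$ times
$$\phi_e\phi_f-(\phi_e+\phi_{ef})\phi_f-(\phi_f+\phi_{ef})\phi_e+(\phi_e+\phi_{ef})(\phi_f+\phi_{ef})=\phi_{ef}^2.$$

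Distinct elements conflict exactly when they share a constraint with one unit of room left. Let $\nu_e(I)\le2$ count such constraints containing $e$. The conflict sum is a sum of squares, one for each such constraint, plus $\sum_e(1-\nu_e)\alpha_e^2\phi_e^2$. Therefore
$$\|\mathcal L\phi\|_\mu^2\ge\sum_e(\mathcal E_e+\mathcal H_e-\alpha_e\mathcal T_e),\tag{4}$$
where $\mathcal T_e$ is the part of $\mathcal E_e$ with $\nu_e(I)=2$. For an inner pair, the summand is at least $n^{-2}\mathcal E_e$.

*The other pairs.* Let $e=jv$ belong to the constraint at $v\in U\cap A$; otherwise $\mathcal T_e=0$. Let $t_i$ be the part of $\mathcal E_e$ in which $I+e$ leaves exactly $i$ units of room at $v$. Then $\mathcal T_e\le t_0$.

For $i\le1/\delta$, a set $I$ contributing to $t_i$ contains at least $k-2k\delta$ inner pairs $f$ at $v$. Removing one does not decrease its weight, and each resulting set arises at most $k+2k\delta$ times. Sum the inequality
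$$\phi_e(I)^2\le(1+\delta)\phi_e(I-f)^2+(1+1/\delta)\phi_{ef}(I-f)^2$$
over these $I$ and $f$, with weights $\mu(I+e)$. This gives
$$t_i\le(1+O(\delta))\,t_{i+1}+\frac{4}{k\delta}\mathcal H_{e,i},\qquad\text{where }\sum_i\mathcal H_{e,i}\le\mathcal H_e.$$
Iterating yields $t_0=O(t_i+\mathcal H_e/(k\delta))$ for every $i\le1/\delta$. Averaging over $i$ and using $k\delta^2\ge1$, we get $\mathcal T_e\le C\delta(\mathcal E_e+\mathcal H_e)$ for an absolute constant $C$.

Choose an integer $\alpha$ between $1/(4C\delta)$ and $1/(2C\delta)$. Then (4) gives $\|\mathcal L\phi\|_\mu^2\ge n^{-2}\sum_e\mathcal E_e$. Applied to eigenfunctions, this shows that the spectral gap is at least $n^{-2}$. So the chain $\mathrm{Id}+n^{-4}\mathcal L$ samples $\mu$ with exponentially small error in polynomial time.

*Counting and rejection.* The gap bound remains valid when activities are lowered. Multiply them repeatedly by $1-n^{-2}$ until all are at most $n^{-3}$. Successive partition functions differ by a factor of at most $2$, and at the end the empty set has probability at least $1/2$. Estimating these ratios and this probability by sampling gives the partition function.

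Lemma 11(b) gives $Y(w'+e_j)\le2Y(w')$ for all $w'\ge w$. The inner activities contribute a factor between $1/2$ and $1$. So the row sizes equal $w$ with $\mu$-probability at least
$$\tfrac12(1-2/\alpha)^m=k^{-O(1)},$$
and $\mu$ is uniform on this event up to a factor $2$. Lemma 4(b) applies.

For $\mathcal M(A,B)$, take $J=\emptyset$. Only inner pairs occur, and (3) is not used. ∎

### 5.3 Summing over entry times

**Proposition 13.** *Under (3), $\mathcal R(m,c)$ is tractable. If $m=a$, one may also prescribe the degree $x$ of a given vertex of $B$.*

*Proof.* For any graph $X$ on $J$, with adjacency indicators $X_{ij}$, put
$$w_j(\tau,X)=k-\sum_{i>\tau_j,\ i\ne j}X_{ij}.$$
Let $X^\tau$ be $X$ together with the $m-c$ edges $\{\tau_j,j\}$, $\tau_j>0$. Consider triples consisting of $\tau$, $X$ and a completion with row sizes $w(\tau,X^\tau)$, each with weight $\Lambda(\tau)$. After labelling, every graph arises from $2^{m-c}$ triples. It suffices to show that the weighted triples are tractable.

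*Step 1: an approximation.* Put
$$\bar w_j=k-\Big\lfloor\frac{m-\tau_j}2\Big\rfloor,\qquad \xi=w(\tau,X)-\bar w,\qquad \lambda_j=\frac{M-\bar w_j}{\bar w_j+1}=1+O(\delta).$$
For each $\tau$, fix a lattice path through $\bar w$ that keeps the coordinates $j\le T$ constant and raises the others from $k-m$ to $k$, one unit at a time. Let $w^*$ be its point with $\Sigma(w^*)=\Sigma(w(\tau,X))$. Then $\|w^*-\bar w\|_1\le\|\xi\|_1$. Define
$$\Pi(\tau)=\prod_j\binom M{\bar w_j},\qquad \psi_\tau(X)=\rho(w^*)\prod_j\lambda_j^{\xi_j},\qquad \Psi(\tau)=\sum_X\psi_\tau(X).$$

In the box, a unit step changes $\ln Y$ by $O(\delta)$, so replacing $X^\tau$ by $X$ changes it by $O(m\delta)$. The second differences of $\ln\binom M{w_j}$ are $-\Theta(1/k)$. With Lemma 11(c), this gives
$$\ln\frac{Y(w(\tau,X^\tau))}{\Pi(\tau)\psi_\tau(X)}=-\Theta\Big(\frac1k\sum_j\xi_j(\xi_j-1)\Big)+O\Big(m\delta+\frac{m\delta}k\|\xi\|_1\Big).\tag{5}$$

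Let $\mathbb E_\tau$ denote expectation under $\psi_\tau/\Psi(\tau)$. Changing one pair of $X$ changes $\psi_\tau$ by a factor $1+O(\delta)$. So each indicator has conditional mean $\frac12+O(\delta)$ given the others. If $L=\sum_e b_e(X_e-\frac12)$ has $t$ nonzero coefficients, all bounded by $2$, it is a martingale plus a drift of size $O(t\delta)$. Hence
$$\mathbb E_\tau L=O(t\delta),\qquad \mathbb E_\tau L^2=O(t+t^2\delta^2).\tag{6}$$
Each $\xi_j$ is such a form, with $t\le m$, plus a bounded constant. Since $m=O(\sqrt{k\ln k})$ and $m\delta=O(\ln k)$,
$$\frac1k\,\mathbb E_\tau\|\xi\|_2^2=O(\ln k),\qquad \frac{m\delta}k\,\mathbb E_\tau\|\xi\|_1=O(1).\tag{7}$$

*Step 2: fixed $\tau$.* Maximizing over each $\xi_j$ shows that (5) is at most
$$O\big(m\delta+m(1+m\delta)^2/k\big)=O(\ln k).$$
By (7), its expectation is at least $-O(\ln k)$. Jensen's inequality now gives
$$Z(\tau):=\sum_XY(w(\tau,X^\tau))=k^{\pm O(1)}\,\Pi(\tau)\Psi(\tau).$$

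Use Lemma 12 to estimate $\rho$ within a factor $2$ at each point of the path. The resulting approximation of $\psi_\tau$ is a product over pairs times a function of $\Sigma$. It can be summed and sampled by a recurrence over the pairs that records the partial value of $\Sigma$. By Lemmas 4(b) and 12, the triples with given $\tau$ are tractable.

*Step 3: grouping the sequences $\tau$.* Let $D=\lceil1/\delta\rceil$. Put two sequences in the same *cell* if they have the same $\Sigma(\bar w)$ and the same values $g_i=\lfloor\tau_{iD}/D\rfloor$ for $1\le i\le m/D$. The $g_i$ are nondecreasing, so there are at most $4^{m\delta}k^{O(1)}=k^{O(1)}$ cells.

For $\tau,\tau'$ in one cell, put $t_j=|\tau_j-\tau'_j|$. In the $i$th full block of $D$ indices, $t_j\le D(g_i-g_{i-1}+1)$, where $g_0=0$. Fewer than $D$ indices remain, so $\sum_jt_j\le3mD$.

We claim that $\Psi(\tau')=k^{\pm O(1)}\Psi(\tau)$. By Jensen's inequality and symmetry, it suffices to show $\mathbb E_\tau\ln(\psi_{\tau'}/\psi_\tau)=O(\ln k)$. Primes below refer to $\tau'$.

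Up to a bounded constant, $\xi'_j-\xi_j$ is a form as in (6) with $t_j$ terms. Also $\ln(\lambda'_j/\lambda_j)=O(t_j/k)$. So the factors $\lambda_j$ contribute
$$\sum_j\mathbb E_\tau\Big[(\xi'_j-\xi_j)\ln\lambda'_j+\xi_j\ln\frac{\lambda'_j}{\lambda_j}\Big]=O\Big(m\delta+mD\delta^2+\frac{(1+m\delta)mD}{k}\Big)=O(m\delta).$$
Here we used $k\delta^2\ge1$ and $m\le k\delta$.

For the factor $\rho$, use Lemma 11(c). We have $\Sigma(w'^*)-\Sigma(w^*)=\sum_{j>T}(\xi'_j-\xi_j)$. By (6), its expected absolute value is $O(m+\sqrt{mD})$, which contributes $O(1+m\delta)$. Moreover,
$$\|w'^*-w^*\|_1\le3mD+\|\xi\|_1+\|\xi'\|_1.$$
Since (7) also holds with $\xi'$ in place of $\xi$, this contributes $O(1+m^2/k)=O(\ln k)$. The claim follows.

Within a cell, $\Lambda(\tau)Z(\tau)$ is thus proportional to $\Lambda(\tau)\Pi(\tau)$ up to a polynomial factor. The scale is found by estimating one value $Z(\tau)$. The weight $\Lambda\Pi$ on a cell can be summed and sampled by choosing $c_0,\dots,c_T$ in turn, recording their partial sum and the partial value of $\Sigma(\bar w)$. Lemma 4 finishes the proof of the first assertion.

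If $m=a$, the rows are independent uniform subsets of $B$. Each contains the given vertex with probability $\frac12+O(\delta)$. Prescribing its degree therefore multiplies every $Y(w)$ by $\binom mx2^{-m}k^{\pm O(1)}$. These completions are counted and sampled by a recurrence over the rows, so Steps 2 and 3 still apply. ∎

## 6 The last remainder

Near or below the critical size, cuts need not be short. Instead, peeling that gets started is likely to finish.

**Proposition 14.** *Let $k$ be large and $k<n\le2k+200\sqrt{k\ln k}$. Then $\Omega(A,B)$ is tractable. If $n>2k$, so is its subset with exactly $c$ tight vertices, for each $c\le n-2k$.*

*Proof.* Let $C_1>200$ be large in terms of $\beta$, and put
$$t=\max(2k-n,0)+\sqrt{k\ln k},\qquad m=\min\big(a,\lceil C_1k\ln k/t\rceil\big).$$
We first find a tractable set $\mathcal R$.

*Case 1: $n\ge(2-\beta)k$.* Here $\delta=O(t/k)$, so (3) holds. Take $\mathcal R=\mathcal R(m,c)$ for any $c$. If $n>2k$, then $m=a$ or $m>n-2k$. So for $c\le n-2k$, this set prescribes the exact number of tight vertices.

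*Case 2: $n<(2-\beta)k$.* Here $m=O(\ln k)$. Let $\mathcal R$ consist of all graphs in $\mathcal M(A,B)$ from which at least $m$ vertices are peeled. For a uniform graph in $\mathcal M(A,B)$, let $E$ be the event that at least $m$ vertices are tight. Let $E_j$ be the event that the $j$ smallest vertices of $A$ are tight.

For $j<m$, let $v$ be the next vertex. Condition on $E_j$, on $G-v$, and on the pairs from $v$ to the first $j$ vertices. Vertices of $A$ with degree $k-1$ in $G-v$ must be adjacent to $v$ and are tight. If there are at least $m$ of them, $E$ holds.

Otherwise fewer than $2m$ pairs at $v$ are fixed. Successive probabilities of $\deg v=k,k+1,\dots$ then have ratio at most $(n-k+2m)/(k-2m)\le1-\beta/2$. So $v$ is tight with probability at least $\beta/2$.

Thus $\Pr(E_{j+1}\cup E)\ge\frac\beta2\Pr(E_j\cup E)$, and $\Pr(E)\ge(\beta/2)^m=k^{-O(1)}$. Since $E\subseteq\mathcal R$, Lemmas 12 and 4(b) show that $\mathcal R$ is tractable.

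It remains to show, in both cases, that at least half of $\mathcal R$ has empty residue. This is clear if $m=a$, so assume $m<a$. Take $G$ uniform in $\mathcal R$, let $K$ be its residue, and put $x=\lceil\beta m/4\rceil$.

*Vertices of $K$ have many deleted neighbours.* In Case 1, condition on $\tau$, the labels, the graph on $J$ and all rows except row $j$. By Lemma 11(a), exchanging an element of this row for a given $v\in U$ reduces the number of valid choices inside $U$ by at most half. So the row contains $v$ with probability at least $1/4$.

In Case 2, condition on $K\ne\emptyset$, on the edges within $A\setminus K$ and within $K\cup B$, and on the number of neighbours each deleted vertex has in $K\cup B$. These neighbourhoods are then independent and uniform. Each has size at least $\beta k$, because $|K\cup B|>k$ implies $|A\setminus K|<(1-\beta)k$.

In either case the relevant number of deleted neighbours dominates $\mathrm{Bin}(m,\beta/2)$. By Chernoff's bound, with probability at least $1-ne^{-\beta m/16}\ge3/4$,
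$$\text{every vertex of }K\text{ has at least }x\text{ deleted neighbours.}\tag{8}$$

*Such a vertex is unlikely to exist.* Fix $v\in A$. Condition on $G-v$, on $\deg v>k$, and on the pairs from $v$ to
$$P=\{r\in A\setminus\{v\}:\deg_{G-v}r\le k\}.$$
Say $j_0$ of these pairs are edges. There are $d\le n-1-j_0$ other pairs at $v$. Let $p_i$ be the probability that exactly $i$ of them are edges.

If $i+j_0>k+1$, deleting one of these $i$ edges preserves the set of tight vertices and membership in $\mathcal R$. Hence $ip_i\le(d-i+1)p_{i-1}$.

If (8) holds and $v\in K$, then $K\cap P=\emptyset$, and so
$$i\ge i^*:=\max(k+1,\ k+1+x-j_0).$$
For $i>i^*-x/4$ we have $i+j_0>k+1$ and
$$2i-d-1\ge2k-n+x/2\ge t/2.$$
The last inequality is immediate if $2k-n\ge\sqrt{k\ln k}$. Otherwise it follows from $x\ge\beta C_1\sqrt{k\ln k}/8$.

So $p_i\le(1-t/(2n))p_{i-1}$ in this range, and for large $C_1$,
$$\sum_{i\ge i^*}p_i\le n\Big(1-\frac t{2n}\Big)^{\lfloor x/4\rfloor}\le\frac1{4n}.$$
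Summing over $v$ gives $\Pr(K\ne\emptyset)\le1/2$. ∎

## 7 An almost uniform sampler for graphs with a given shell sequence

We assemble the pieces into a weight $\gamma:\Omega\to[0,1]$, where $\Omega=\Omega(A,B)$. Let $C_2$ be a large constant. If $k<C_2\ln n$, put $\gamma=\gamma_0$.

Otherwise $k$ is large. Call $N\le n$ *outer* if $N>2k$ and $ky(N)^2\ge1600\ln N$. For large $C_2$, every other $N\le n$ satisfies $N\le2k+200\sqrt{k\ln k}$. Starting from $G$, cut the current remainder as long as it contains a vertex of $A$ and its number $N$ of vertices is outer. A cut that is not long at most halves $N-2k$, so the new remainder still satisfies (1).

Put $\gamma(G)=0$ if one of these cuts is long. Also put $\gamma(G)=0$ if some cut was made and the last remainder, of size $N$, has more than $\sigma(N)$ tight vertices. In all other cases, let $\gamma(G)$ be the product of $\gamma_0(H)$ over the pieces $H$ cut at sizes $N>(2+\beta)k$.

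**Lemma 15.** *The weight $\gamma$ is tractable. There is an absolute constant $C$ such that every $\mathcal A\subseteq\Omega$ satisfies*
$$\gamma(\mathcal A)\ge\tfrac34|\mathcal A|-n^C|\partial\mathcal A|.\tag{9}$$

*Proof.* If $k<C_2\ln n$, use Proposition 8 and Lemma 9. Otherwise, if $n$ is not outer, then $\gamma=1$ and Proposition 14 applies. So assume $n$ is outer.

Let $f(N,c)$ be the total weight of remainders with $N$ vertices, of which $c$ are tight. For outer $N>b$, Lemma 5 gives
$$f(N,c)=\frac{N-b}{c}\sum_{s<\sigma(N)}\sum_{x,c'}\binom{N-b-1}{s}h_N(s,c-1,x)\binom{N-s-1-c'}{k-x-c'}f(N-s-1,c').$$
Here $h_N(s,c-1,x)$ is the weight of pieces with $|S|=s$, with $c-1$ tight vertices, and with $x$ edges at the pivot. This weight is invariant under relabelling, so the factor $1/c$ accounts for the pivot being the largest tight vertex.

Pieces with $s=0$ are trivial. If $N>(2+\beta)k$, then $ks/N=O(\ln N)$ and Proposition 8 handles $h_N$. If $N\le(2+\beta)k$, take $m=s$. Then $\delta\le3Ny(N)/k$ and $m\delta=O(\ln k)$, so Proposition 13 handles $h_N$. The terminal values are $f(b,0)=1$ and those supplied by Proposition 14 for $c\le\sigma(N)$. Lemma 4(a) shows that $\gamma$ is tractable.

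For (9), note that a remainder with more than $\sigma(N)$ tight vertices has a long cut. So $1-\gamma(G)$ is at most the number of remainders that satisfy (1) and have a long cut, plus $\sum_H(1-\gamma_0(H))$. Here $G$ itself counts as the first remainder.

Fix $N$, and group the graphs having a remainder of size $N$ by everything except the edges of that remainder. By Lemma 5, each group is a copy of some $\Omega^W$, and Lemma 7 applies. Similarly, group the graphs cut at size $N$ by everything except the edges of that piece that avoid its pivot. Each group is a class covered by Lemma 9.

The boundary within a group is contained in $\partial\mathcal A$. Summing over the groups and over $N$ proves (9), since $2\sum_{N\ge2}N^{-5}<1/4$. ∎

**Algorithm 1: one step from $G\in\Omega$.**

1. With probability $1/2$, stay at $G$.
2. With probability $1/4$, choose uniformly a set of one or two vertex pairs and toggle them. Keep the result if it lies in $\Omega$.
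3. With probability $1/4$, toss a coin with success probability $\gamma(G)$. On success, replace $G$ by a sample from $\gamma/\gamma(\Omega)$.

The coin is tossed by computing the cuts and running the random peelings that define $\gamma_0$. We can now prove the main result.

**Theorem 16.** *There are randomized algorithms that, given any shell sequence $s$ of length $n$ and any $\varepsilon\in(0,1)$, run in time polynomial in $n$ and $1/\varepsilon$ and do the following.*

*(a) Output a graph in $\mathcal F(s)$, in such a way that every $g\in\mathcal F(s)$ satisfies*
$$\frac{e^{-\varepsilon}}{|\mathcal F(s)|}\le\Pr(\text{output}=g)\le\frac{e^{\varepsilon}}{|\mathcal F(s)|}.$$

*(b) Estimate $|\mathcal F(s)|$ within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$.*

*Proof.* By Lemma 2, it suffices to treat a single $\Omega$. With exact samples in step 3, the transition matrix $P$ of Algorithm 1 is symmetric and lazy. Taking $\mathcal A=\Omega$ in (9) gives $\gamma(\Omega)\ge\frac34|\Omega|$.

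Let $0<|\mathcal A|\le|\Omega|/2$, and consider a step from a uniform member of $\mathcal A$.

- If $|\partial\mathcal A|\ge|\mathcal A|/(4n^C)$, step 2 leaves $\mathcal A$ with probability at least $n^{-C-4}/16$.
- Otherwise (9) gives $\gamma(\mathcal A)\ge|\mathcal A|/2$. Also $\gamma(\Omega\setminus\mathcal A)\ge\gamma(\Omega)/3$. So step 3 leaves $\mathcal A$ with probability at least $1/24$.

The conductance $\Phi$ is therefore at least $n^{-O(1)}$. For a lazy reversible chain with uniform stationary distribution, Sinclair and Jerrum (1989) give
$$\big||\Omega|P^t(G,G')-1\big|\le|\Omega|(1-\Phi^2/2)^t.$$
Since $|\Omega|\le2^{n^2}$, polynomially many steps suffice, starting from the graph constructed in Section 2.

Implement step 3 by Lemma 15 with accuracy $\varepsilon/(4t)$, staying put on failure. Every transition probability changes by a factor within $e^{\pm\varepsilon/(2t)}$, so every $t$-step probability changes by a factor within $e^{\pm\varepsilon/2}$. This proves (a).

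For (b), estimate $\gamma(\Omega)$ by Lemma 15. Estimate the ratio $\gamma(\Omega)/|\Omega|\ge3/4$ by tossing the coin at graphs sampled by (a). ∎

## 8 Consequences for the shell distribution ERGM

The model of Karwa et al. (2017) is supported on the $n$-vertex graphs whose largest shell index is $d$. A graph with $n_j$ vertices in shell $j$ has probability $\varphi(p)^{-1}\prod_{j\le d}p_j^{n_j}$.

**Corollary 17.** *For all $d<n$ and positive rational $p_0,\dots,p_d$, one can estimate $\varphi(p)$ within a factor $e^{\pm\varepsilon}$ with probability at least $3/4$. One can also sample from the model with every probability correct to this factor. The time is polynomial in $n$, $1/\varepsilon$ and the bit length of $p$.*

*Proof.* Writing sizes in place of sets, Lemma 2 gives
$$\varphi(p)=n!\sum_{\substack{n_0+\dots+n_d=n\\ n_d>0}}\ \prod_{j=0}^d\frac{p_j^{n_j}}{n_j!}\,\big|\Omega_j(n_j,\ n_{j+1}+\dots+n_d)\big|.$$
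Each factor is tractable by the proof of Theorem 16. The sum is evaluated by a recurrence in $j$ and $n_j+\dots+n_d$, so Lemma 4(a) applies. ∎

Taking all $p_j=1$ and summing over $d\le k$ gives the same guarantees for labelled $k$-degenerate graphs, with $k$ part of the input. Randomly relabelling the output of Theorem 16 gives an almost uniform graph with a prescribed shell distribution. This is the reference distribution needed for conditional goodness-of-fit tests.

## 9 Discussion

Theorem 16 replaces positive probability by almost uniform probability for every shell sequence. The price is running time. The sampler of Karwa et al. takes quadratic time, while our polynomial has a large degree that we have not tried to optimize.

Two questions remain open. The first is whether exactly uniform sampling is possible in expected polynomial time. The second is whether local moves alone mix rapidly. Our conductance bound uses the global step of Algorithm 1, so it does not settle the mixing time of the chain of Van Koevering, Benson and Kleinberg.

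## References

Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13.

Bauer, R., Krug, M. and Wagner, D. (2010). Enumerating and generating labeled $k$-degenerate graphs. *Proc. ANALCO*.

Baur, M., Gaertler, M., Görke, R., Krug, M. and Wagner, D. (2007). Generating graphs with predefined $k$-core structure. *Proc. European Conference on Complex Systems*.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.

Chen, X., Chen, Z., Chen, Z., Yin, Y. and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W. and Schiller, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

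Hébert-Dufresne, L., Grochow, J. A. and Allard, A. (2016). Multi-scale structure and topological anomaly detection via a new network statistic: the onion decomposition. *Sci. Rep.* 6.

Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.

Karwa, V., Pelsmajer, M. J., Petrović, S., Stasi, D. and Wilburne, D. (2017). Statistical models for cores decomposition of an undirected random graph. *Electron. J. Stat.* 11, 1949–1982. arXiv:1410.7357.

Kreweras, G. (1980). Une famille de polynômes ayant plusieurs propriétés énumératives. *Period. Math. Hungar.* 11.

McKay, B. D. (1981). Subgraphs of random graphs with specified degrees. *Congr. Numer.* 33.

OpenAI (2026). Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math.

Seidman, S. B. (1983). Network structure and minimum degree. *Social Networks* 5.

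Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82.

Thibault, F., Hébert-Dufresne, L. and Allard, A. (2024). Uniform sampling of random graphs with degree and centrality constraints. arXiv:2409.20493.

Van Koevering, K., Benson, A. R. and Kleinberg, J. (2021). Random graphs with prescribed $k$-core sequences: a new null model for network analysis. *Proc. Web Conference*. arXiv:2102.12604.
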